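# Joint Estimation of Multiple Precision Matrices: A Correction and a Short Proof of the Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Cai, Li, Liu and Xie (2016) states that their joint estimator of $K$ precision matrices has weighted entrywise error of order $M_n(\log K\cdot\log p/n)^{1/2}$, where $M_n$ is the largest matrix $\ell_1$ norm. That theorem cannot be proved at full strength, because it is false: under its conditions no estimator attains this rate. The sharp rate has $K$ in place of $\log K$. We give a short proof of the corrected bound, in which the moment generating function of a $\chi^2$ variable replaces truncation and Gaussian approximation. The same proof removes the factor depending on $K$ if a sum and a maximum are interchanged, both in the objective function and in $M_n$.

KEYWORDS: Constrained $\ell_1$ minimization; Counterexample; Gaussian graphical model; Minimax lower bound; Precision matrices

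## 1. INTRODUCTION

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix, so entrywise error bounds lead directly to graph recovery. For one $p\times p$ matrix and $n$ observations, Cai, Liu and Luo (2011) obtained such a bound by constrained $\ell_1$ minimization. Cai, Liu and Zhou (2016) reached the rate $\|\Omega\|_1(\log p/n)^{1/2}$ by controlling the entries of $\hat\Sigma\Omega-I$.

When the observations are divided among $K$ groups, estimating each matrix separately costs a factor $K^{1/2}$. Cai, Li, Liu and Xie (2016), abbreviated CLLX below, proposed a joint estimator, and their Theorem 1 asserts that it reduces this factor to $(\log K)^{1/2}$. No similarity among the matrices is assumed. Their argument combines truncation, the Gaussian approximation theorem of Zaïtsev (1987), and a reordering of the groups. We know of no other proof and of no earlier correction.

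This paper shows that the asserted rate is unattainable, and proves the sharp rate by elementary means. The lower bound adapts the one-group argument of Ren, Sun, Zhang and Zhou (2015, Theorem 5). CLLX used that argument, in their Proposition 1, to bound the accuracy of separate estimators. Our observation is that it limits joint estimators equally. Related lower bounds for testing in several networks appear in Ren, Kang, Fan and Lv (2016).

Section 2 defines the estimators and Section 3 states the results. Section 4 locates the error in the original argument and compares the proofs. Complete proofs follow the references. Numbered statements of CLLX refer to their manuscript of October 12, 2015.

## 2. METHODOLOGY

Write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms, $\|A\|_1=\max_j\sum_i|a_{ij}|$, $e_j$ for the $j$-th coordinate vector, and $e_{ij}=I(i=j)$. Limits are taken as $n\to\infty$.

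### 2.1 The Joint Estimation Method

Let $X=(X^{(1)},\dots,X^{(K)})$, where $X^{(k)}\sim N_p(\mu^{(k)},\Sigma^{(k)})$ has precision matrix $\Omega^{(k)}=(\omega^{(k)}_{ij})$. Let $X_1,X_2,\dots$ be independent copies of $X$. Group $k$ observes $X^{(k)}_1,\dots,X^{(k)}_{n_k}$, and $\hat\Sigma^{(k)}$ is its centered sample covariance matrix with divisor $n_k$. These matrices do not depend on the means, so we take $\mu^{(k)}=0$.

Put $n=\sum_kn_k$, $n_*=\min_kn_k$ and $w_k=n_k/n$. A symbol without its group superscript denotes the whole $K$-tuple, and products of tuples are taken group by group. The weighted norm and the loss are
$$|x|_w=\Big\{\sum_{k=1}^Kw_k(x^{(k)})^2\Big\}^{1/2},\qquad L(\tilde\Omega)=\max_{i,j}|\tilde\omega_{ij}-\omega_{ij}|_w .$$

Let $\lambda_n=C_0(\log p/n)^{1/2}$. CLLX compute the $j$-th columns of their estimator by solving
$$\min_{\beta^{(1)},\dots,\beta^{(K)}\in\mathbb R^p}\ \max_k\sum_i|\beta_i^{(k)}|\quad\text{subject to}\quad\max_i|(\hat\Sigma\beta-e_j)_i|_w\le\lambda_n. \tag{1}$$
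In each resulting matrix, the $(i,j)$ and $(j,i)$ entries are then both set to whichever is smaller in absolute value. Call the result $\hat\Omega$.

### 2.2 A Modified Objective

Keep the constraint in (1), minimize $\sum_i\max_k|\beta_i^{(k)}|$ instead, and average each resulting matrix with its transpose. Call this estimator $\bar\Omega$. The objective is the mixed norm of Turlach, Venables and Wright (2005), studied as a penalty for graphical models by Honorio, Jaakkola and Samaras (2012).

The two objectives correspond to
$$M_n=\max_j\max_k\sum_i|\omega_{ij}^{(k)}|,\qquad \bar M_n=\max_j\sum_i\max_k|\omega_{ij}^{(k)}|.$$
Each upper bound below includes the assertion that the programs are feasible, and holds for every choice of minimizers.

## 3. THEORETICAL PROPERTIES

### 3.1 Estimation Error Bound

Let $Z^{(k)}_{ij}=(X^{(k)}X^{(k)\prime}\Omega^{(k)})_{ij}-e_{ij}$. CLLX impose four conditions, in which $a$, $M_0$ and $M_1$ are positive constants.

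(C1). $K^{2a}(\log n)^2\log p=o(n)$ and $\max(K,K^{4-a}\log K)=o(\log p)$.

(C2). Every $\Omega^{(k)}$ has condition number at most $M_0$.

(C3). $\mathsf{Cov}(Z_{ij})\preceq M_1I_K$ for all $i,j$.

(C4). $n_k\asymp n/K$ uniformly in $k$.

Their Theorem 1 asserts that, under (C1)–(C4) with $C_0>(2M_0+2)^{1/2}$ and $C_1=2C_0$,
$$\mathsf P\Big\{L(\hat\Omega)\le C_1M_n\Big(\frac{\log K\cdot\log p}{n}\Big)^{1/2}\Big\}\to1. \tag{2}$$

For independent groups, (C2) implies (C3) with $M_1=M_0+1$, because the Gaussian fourth-moment formula gives
$$\mathsf{Cov}\{(Z^{(k)}_{1j},\dots,Z^{(k)}_{pj})'\}=\omega^{(k)}_{jj}\Sigma^{(k)}+e_je_j'\preceq(M_0+1)I_p. \tag{3}$$

The corrected theorem uses one growth condition.

(A). $K=o(\log p)$ and $\log p=o(n_*)$.

**Theorem 1.** *Let $X$ be jointly Gaussian, as it is for independent groups. Assume (A) and (C3), and let $C_0>2M_1^{1/2}$. With probability tending to one,*
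$$L(\hat\Omega)\le2C_0M_n\Big(\frac{K\log p}{n}\Big)^{1/2}. \tag{4}$$

**Remark 1:** Condition (A) follows from (C1) and (C4) when $a\ge1/2$. For smaller $a$ it adds only $K\log p=o(n)$, which says that the right side of (4) is $o(M_n)$. The zero estimator already has loss at most $M_n$.

The factor $K^{1/2}$ cannot be reduced by any method. Let $\mathcal U$ be the set of $K$-tuples of precision matrices with condition numbers at most $2$ and $M_n\le3$.

**Theorem 2.** *Let the groups be independent, with $n_k=n/K$, $p\ge n^2$ and $K\log p=o(n)$. For every estimator $\tilde\Omega$ based on all $K$ samples,*
$$\sup_{\Omega\in\mathcal U}\mathsf P\Big\{L(\tilde\Omega)\ge\frac15\Big(\frac{K\log p}{n}\Big)^{1/2}\Big\}\ge\frac12-o(1).$$

**Corollary 1.** *For every constant $C_1$ and every estimator, there is a sequence of models satisfying (C1)–(C4), with $a=1$, $M_0=2$ and $M_1=3$, along which (2) fails for that estimator. The number of groups can be any sufficiently large constant, or can grow as a power of $n$.*

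Thus no change of tuning or symmetrization rescues (2). A gain from joint estimation does appear when the large entries occupy common positions.

**Theorem 3.** *Under the conditions of Theorem 1, with probability tending to one,*
$$L(\bar\Omega)\le2C_0\bar M_n\Big(\frac{\log p}{n}\Big)^{1/2}. \tag{5}$$

**Remark 2:** The estimator $\bar\Omega$ therefore satisfies (2), with $C_1=2C_0$, whenever $\bar M_n\le M_n(\log K)^{1/2}$. For example, if $|\omega_{ij}^{(k)}|\le C|\omega_{ij}^{(1)}|$ for all $i,j,k$, then $\bar M_n\le CM_n$.

Theorem 1 also differs from the original statement in assuming joint normality and in its threshold for $C_0$. The next result addresses these two differences. It is not used in the proofs of Theorems 1–3.

**Proposition 1.** *(i) Under (C1)–(C4) with $a\ge1$ and $C_0>2M_1^{1/2}$, the conclusions of Theorems 1 and 3 hold without joint normality of the groups.*

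*(ii) For independent groups satisfying (A) and (C2), the conclusion of Theorem 1 holds for every $C_0>(2M_0+2)^{1/2}$, with $(1+\sqrt2)C_0$ in place of $2C_0$.*

We make no claim for dependent groups with $C_0\le2M_1^{1/2}$, or for groups that are not jointly Gaussian when (C1) holds only with $a<1$.

### 3.2 Graphical Structure Recovery

Let $\tau_n$ be the right side of (4), and suppose that every nonzero tuple $\omega_{ij}$ has $|\omega_{ij}|_w>2\tau_n$. On the event (4), the triangle inequality shows that $\{(i,j):|\hat\omega_{ij}|_w>\tau_n\}$ is exactly the union of the $K$ supports. The same holds for $\bar\Omega$ with $\tau_n$ taken from (5).

## 4. DISCUSSION

Display (S2) of CLLX rests on the inequality
$$\Big|\sum_l\delta_l\beta_l\Big|_w\le(\log K)^{1/2}\,\max_l|\delta_l|_w\,\max_k|\beta^{(k)}|_1 .$$
For $\beta^{(k)}=e_k$ and $\delta_l^{(k)}=w_k^{-1/2}I(l=k)$, both maxima equal one and the left side is $K^{1/2}$. The derivation orders the groups by the size of $w_k|\delta_l^{(k)}\delta_m^{(k)}|$. This order depends on $(l,m)$, but the subsequent sum treats it as common to all pairs.

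The proof of Theorem 1 keeps the plan of CLLX, which goes back to Cai, Liu and Luo (2011): show that the truth is feasible, then use minimality. Identity (S2) below is also the decomposition used by CLLX. The simplification lies in the feasibility step. Every linear combination of the errors across groups is a Gaussian quadratic form plus a constant, so its moment generating function is explicit. Neither truncation nor Zaïtsev's theorem is needed. The tools are classical: Helmert's transformation, the $\chi^2$ calculation as in Laurent and Massart (2000), and a net of the sphere.

## REFERENCES

Cai, T. T., Li, H., Liu, W., and Xie, J. (2016) Joint estimation of multiple high-dimensional precision matrices. *Statistica Sinica* 26, 445–464.

Cai, T. T., Liu, W., and Luo, X. (2011) A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* 106, 594–607.

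Cai, T. T., Liu, W., and Zhou, H. H. (2016) Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Annals of Statistics* 44, 455–488.

Honorio, J., Jaakkola, T., and Samaras, D. (2012) On the statistical efficiency of $\ell_{1,p}$ multi-task learning of Gaussian graphical models. arXiv:1207.4255.

Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Ren, Z., Kang, Y., Fan, Y., and Lv, J. (2016) Tuning-free heterogeneity pursuit in massive networks. arXiv:1606.03803.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015) Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* 43, 991–1026.

Turlach, B. A., Venables, W. N., and Wright, S. J. (2005) Simultaneous variable selection. *Technometrics* 47, 349–363.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

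Zaïtsev, A. Yu. (1987) On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74, 535–566.

## SUPPLEMENTARY MATERIAL

## S.1. PROOFS OF THEOREMS

Put $\Delta^{(k)}=\hat\Sigma^{(k)}\Omega^{(k)}-I$. All $o(1)$ terms are uniform in the matrix indices and in the unit vector $u$.

**Lemma 1.** *Fix $c,v>0$ and let $t=c(\log p)^{1/2}/v$. Let $W$ be a random vector of dimension $d=o(\log p)$ such that*
$$\log\mathsf Ee^{tu'W}\le\{1+o(1)\}vt^2/2\quad\text{for all unit vectors }u. \tag{S1}$$
*Then $\mathsf P\{|W|_2>c(\log p)^{1/2}\}\le p^{-c^2/(2v)+o(1)}$.*

*Proof.* Let $\epsilon=d/\log p\to0$. By comparison of volumes, the unit sphere has an $\epsilon$-net with at most $(3/\epsilon)^d=p^{o(1)}$ points (Vershynin (2018), Corollary 4.2.13). Some point $u$ of the net satisfies $u'W\ge(1-\epsilon)|W|_2$. Markov's inequality and a union bound show that the probability is at most
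$$p^{o(1)}\exp\big[-(1-\epsilon)vt^2+\{1+o(1)\}vt^2/2\big],$$
and $vt^2=c^2\log p/v$. □

**Lemma 2.** *Under the conditions of Theorem 1, $\mathsf P(\max_{i,j}|\Delta_{ij}|_w\le\lambda_n)\to1$.*

*Proof.* The Helmert contrasts $Y_l=(X_1+\dots+X_l-lX_{l+1})/\{l(l+1)\}^{1/2}$ are independent copies of $X$. They satisfy $n_k\hat\Sigma^{(k)}=\sum_{l<n_k}Y_l^{(k)}Y_l^{(k)\prime}$ for all $k$ simultaneously.

Fix $i,j$, and let $Z_l$ be the copy of $Z_{ij}$ formed from $Y_l$. Set $W_k=n_k^{1/2}\Delta^{(k)}_{ij}$, so that $|W|_2=n^{1/2}|\Delta_{ij}|_w$. For a unit vector $u$,
$$u'W=\sum_l\xi_l-e_{ij}\sum_ku_kn_k^{-1/2},\qquad \xi_l=\sum_{k:\,n_k>l}u_kn_k^{-1/2}Z_l^{(k)}.$$
The nonrandom term is at most $(K/n_*)^{1/2}=o(1)$ in absolute value.

The $\xi_l$ are independent centered Gaussian quadratic forms. Diagonalizing them gives $\xi_l=\sum_ra_{lr}(g_{lr}^2-1)$ with independent standard normal $g_{lr}$. By (C3),
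$$2\sum_ra_{lr}^2=\mathsf{Var}(\xi_l)\le M_1\sum_{k:\,n_k>l}u_k^2/n_k .$$
Hence $\sum_{l,r}a_{lr}^2\le M_1/2$ and $\max_{l,r}a_{lr}^2\le M_1/n_*$. For $t=O\{(\log p)^{1/2}\}$, condition (A) then gives $t\max_{l,r}|a_{lr}|\to0$. Since
$$\log\mathsf Ee^{x(g^2-1)}=-x-\tfrac12\log(1-2x)=x^2\{1+O(x)\}\quad\text{as }x\to0,$$
(S1) holds with $v=M_1$. By Lemma 1 and a union bound over $(i,j)$, the failure probability is at most $p^{2-C_0^2/(2M_1)+o(1)}\to0$. □

*Proof of Theorem 1.* Work on the event of Lemma 2, on which $\Omega e_j$ is feasible for (1) for every $j$. A minimizer $\beta$ therefore exists and has $\max_k|\beta^{(k)}|_1\le M_n$. With $r=\hat\Sigma\beta-e_j$ we have $\beta-\Omega e_j=\Omega r-\Delta'\beta$, that is,
$$\beta_i^{(k)}-\omega_{ij}^{(k)}=\sum_l\omega_{il}^{(k)}r_l^{(k)}-\sum_l\beta_l^{(k)}\Delta_{li}^{(k)}. \tag{S2}$$
Both $|r_l^{(k)}|$ and $|\Delta_{li}^{(k)}|$ are at most $w_k^{-1/2}\lambda_n$, so
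$$w_k(\beta_i^{(k)}-\omega_{ij}^{(k)})^2\le4M_n^2\lambda_n^2 .$$
Symmetrization preserves this bound because $\Omega^{(k)}$ is symmetric. Summing over $k$ gives (4). □

*Proof of Theorem 2.* We construct alternatives that cannot be distinguished from the identity, although they move the $(1,1)$ entry in every group.

Put $m=n/K$, $s=\lceil(4m/\log p)^{1/2}\rceil$ and $b=\lfloor(p-1)/s\rfloor$. Then $s\to\infty$ and $b\sim p/s$. Fix $s$ disjoint blocks of $b$ coordinates in $\mathbb R^{p-1}$. Let $\Theta$ consist of the vectors equal to $1/s$ at one coordinate of each block and zero elsewhere. For $\theta\in\Theta$ we have $|\theta|_1=1$ and $|\theta|_2^2=1/s$. Define
$$\Sigma_\theta=\begin{pmatrix}1&\theta'\\ \theta&I\end{pmatrix},\qquad
\Omega_\theta=\Sigma_\theta^{-1}=\begin{pmatrix}0&0\\0&I\end{pmatrix}+\frac{s}{s-1}\begin{pmatrix}1\\-\theta\end{pmatrix}\begin{pmatrix}1\\-\theta\end{pmatrix}'.$$
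The eigenvalues of $\Sigma_\theta$ are $1$ and $1\pm s^{-1/2}$, and $\|\Omega_\theta\|_1=2s/(s-1)$. For $s\ge9$, every $K$-tuple of such matrices therefore lies in $\mathcal U$. Also $(\Omega_\theta)_{11}=1+1/(s-1)$.

Let $\mathsf P_0$ be the law of the data when every $\Omega^{(k)}=I$. Let $\mathsf Q$ be the mixture in which $\Omega^{(k)}=\Omega_{\theta_k}$, with $\theta_1,\dots,\theta_K$ independent and uniform on $\Theta$.

Write $f_\theta$ for the density of $N(0,\Sigma_\theta)$ relative to $N(0,I)$. For $\theta,\phi\in\Theta$ the matrix $\Omega_\theta+\Omega_\phi-I$ is positive definite, and Gaussian integration gives
$$\mathsf E_0f_\theta f_\phi=\det\{\Sigma_\theta(\Omega_\theta+\Omega_\phi-I)\Sigma_\phi\}^{-1/2}=\det\{I-(\Sigma_\theta-I)(\Sigma_\phi-I)\}^{-1/2}.$$
The product $(\Sigma_\theta-I)(\Sigma_\phi-I)$ is block diagonal with blocks $\theta'\phi$ and $\theta\phi'$. As $0\le\theta'\phi\le1/2$,
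$$\mathsf E_0f_\theta f_\phi=(1-\theta'\phi)^{-1}\le e^{2\theta'\phi}.$$

For two independent draws $(\theta_k)$ and $(\phi_k)$, we have $\sum_k\theta_k'\phi_k=J/s^2$ with $J\sim\mathrm{Binomial}(Ks,1/b)$. Each group has $m$ observations and $2m/s^2\le\frac12\log p$, so
$$\mathsf E_0\Big(\frac{d\mathsf Q}{d\mathsf P_0}\Big)^2\le\mathsf Ee^{2mJ/s^2}\le\mathsf Ep^{J/2}\le\exp(Ks\sqrt p/b).$$
The exponent is asymptotic to $4n/(\sqrt p\log p)$, which tends to zero. By the Cauchy–Schwarz inequality, so does the total variation distance between $\mathsf P_0$ and $\mathsf Q$.

Let $E$ be the event $|\tilde\omega_{11}-(1,\dots,1)|_w<1/(2s)$. Under $\mathsf P_0$, the loss is at least $1/(2s)$ on $E^c$. Under each component of $\mathsf Q$, the loss is at least $1/(s-1)-1/(2s)>1/(2s)$ on $E$. Since $\mathsf P_0(E^c)+\mathsf Q(E)\ge1-o(1)$, some member of $\mathcal U$ gives loss at least $1/(2s)$ with probability at least $1/2-o(1)$. Finally, $1/(2s)\sim\frac14(K\log p/n)^{1/2}$. □

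*Proof of Corollary 1.* Let $n$ run through multiples of $K$. Take either $p=n^2$ with a fixed $K>225C_1^2\log K$, or $K\asymp n^{1/8}$ with $\log p\asymp n^{1/2}$. Both choices satisfy (C1) with $a=1$ and the growth conditions of Theorem 2.

For each $n$, choose the member of $\mathcal U$ supplied by that theorem. Conditions (C2) and (C4) hold by construction, and (C3) holds by (3). Since $M_n\le3$, the bound in (2) is eventually smaller than $\frac15(K\log p/n)^{1/2}$. It is therefore violated with probability at least $1/2-o(1)$. □

*Proof of Theorem 3.* On the event of Lemma 2, a minimizer satisfies $\sum_l\max_k|\beta_l^{(k)}|\le\bar M_n$. Apply the triangle inequality and $|xy|_w\le\max_k|x^{(k)}|\cdot|y|_w$ to (S2):
$$|\beta_i-\omega_{ij}|_w\le\lambda_n\sum_l\max_k|\omega_{il}^{(k)}|+\lambda_n\sum_l\max_k|\beta_l^{(k)}|\le2\bar M_n\lambda_n.$$
Averaging with the transpose preserves the bound. □

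## S.2. PROOF OF PROPOSITION 1

*Part (i).* It suffices to establish the conclusion of Lemma 2. Now form $Z_l$ from $X_l$, and put $W_k=n_k^{-1/2}\sum_{l\le n_k}Z_l^{(k)}$. With $\bar X^{(k)}$ the sample mean,
$$\Delta_{ij}^{(k)}=n_k^{-1/2}W_k-\bar X_i^{(k)}(\Omega^{(k)}\bar X^{(k)})_j .$$
The last term is a product of two centered normal variables whose standard deviations multiply to at most $M_0^{1/2}/n_k$. Its maximum absolute value over $i,j,k$ is $O_P(\log p/n_*)$. This is $o_P(\lambda_n)$ because $K^2\log p=o(n)$. It thus remains to verify (S1) with $v=M_1$ for some $c\in(2M_1^{1/2},C_0)$.

Write $u'W=\sum_l\xi_l$ with $\xi_l=\sum_{k:\,n_k\ge l}u_kn_k^{-1/2}Z_l^{(k)}$. These variables are independent and centered, and $\sum_l\mathsf E\xi_l^2\le M_1$. Moreover $|\xi_l|\le h\zeta_l$, where $h=(K/n_*)^{1/2}$ and $\zeta_l=\max_k|Z_l^{(k)}|$. Conditions (C1) and (C4) give $th\log n\to0$. Each $Z_l^{(k)}+e_{ij}$ is a product of two centered normal variables whose standard deviations multiply to at most $M_0^{1/2}$. Hence $\mathsf Ee^{\gamma\zeta_l}\le2K$ for a constant $\gamma>0$.

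If $\zeta_l\le6\gamma^{-1}\log n$, then $e^{t|\xi_l|}=1+o(1)$. Otherwise, for large $n$,
$$\xi_l^2e^{t|\xi_l|}\le e^{\gamma\zeta_l/2}\le n^{-3}e^{\gamma\zeta_l}.$$
The inequality $e^x\le1+x+x^2e^{|x|}/2$ now yields
$$\log\mathsf Ee^{t\xi_l}\le\frac{t^2}{2}\big[\{1+o(1)\}\mathsf E\xi_l^2+2Kn^{-3}\big].$$
Summing over the at most $n$ values of $l$ proves (S1). Lemma 1 and a union bound finish the proof.

*Part (ii).* The truth may now be infeasible, so we construct a feasible point close to it. Choose $c\in((2M_0+2)^{1/2},C_0)$, and put $\eta=c(\log p/n)^{1/2}$ and $\kappa=c^2/(2M_0+2)>1$. Fix an integer $q$ with $q\kappa>q+1$.

For a column $j$ and a set $T$ of $q$ rows, let $W=(n_k^{1/2}\Delta_{ij}^{(k)})_{i\in T,\,k\le K}$. By (3) and independence, the corresponding $qK$ variables $Z_{ij}^{(k)}$ have covariance matrix at most $(M_0+1)I$. The calculation in Lemma 2, with coordinates indexed by $(i,k)$, therefore gives (S1) with $v=M_0+1$. Lemma 1, applied with $c\sqrt q$, yields
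$$\mathsf P(|\Delta_{ij}|_w>\eta\text{ for all }i\in T)\le p^{-q\kappa+o(1)}.$$
There are at most $p^{q+1}$ pairs $(T,j)$. So with probability tending to one, each column $j$ has fewer than $q$ rows with $|\Delta_{ij}|_w>\eta$. Since $\sqrt2c>2(M_0+1)^{1/2}$, Lemma 2 also gives $\max_{i,j}|\Delta_{ij}|_w\le\sqrt2\eta$ with probability tending to one.

On these two events, fix $j$ and let $z_i=\Delta_{ij}I(|\Delta_{ij}|_w>\eta)$. Then
$$\sum_i\max_k|z_i^{(k)}|\le\epsilon_n:=\sqrt2\,qc(\log p/n_*)^{1/2}\to0 .$$
The point $\Omega(e_j-z)$ has residual $(\Delta e_j-z)-\Delta z$. Each coordinate of this residual has weighted norm at most $\eta+\sqrt2\eta\epsilon_n$, which is below $\lambda_n$ for large $n$. The point is therefore feasible, and every minimizer of (1) has $\max_k|\beta^{(k)}|_1\le(1+\epsilon_n)M_n$. For large $n$, identity (S2) gives
$$w_k^{1/2}|\beta_i^{(k)}-\omega_{ij}^{(k)}|\le M_n\lambda_n+\sqrt2(1+\epsilon_n)M_n\eta\le(1+\sqrt2)M_n\lambda_n .$$
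Symmetrize, square and sum over $k$ as in the proof of Theorem 1. □
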